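# One Inequality for Online Fractional Covering and Packing

Claude

*Autonomous unpublished manuscript*

We give a short proof of the two main theorems of Buchbinder and Naor on online fractional covering and packing. The programs have positive costs, arbitrary non-negative coefficients, and at most $d$ variables in each covering constraint. A single deterministic scheme serves both problems. It makes at most one update per round, and both guarantees follow from one telescoping inequality, used with two choices of a free parameter. For covering, the scheme is $4\ln(4d)$-competitive. For packing and any $B>0$, it is $B$-competitive and exceeds the $i$th capacity by a factor of at most $2\ln(1+d\rho_i)/B$, where $\rho_i$ is the ratio between the largest and smallest non-zero coefficients of that constraint. Bounds of these orders are known; the contribution is the proof, which has no phases, no decreases of dual variables, and no differential equation.

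*Key words:* online algorithms; covering and packing; linear programming; competitive analysis

---

## 1. Introduction

Many online algorithms begin by solving a non-negative linear program whose data arrive over time. The basic guarantees for this task are due to Buchbinder and Naor [6]. This paper is about how little is needed to prove them.

In *online fractional covering*, the costs are known and the constraints arrive one at a time. The algorithm must satisfy each constraint on arrival and may never lower a variable. In *online fractional packing*, the capacities are known and the variables arrive one at a time, each with its coefficients. The algorithm must fix each variable on arrival. An algorithm is $\alpha$-*competitive* if on every input its cost is at most $\alpha$ times the offline optimum or, for packing, its profit is at least $1/\alpha$ times the offline optimum.

The two programs are dual to each other, but their guarantees differ. The packing bound necessarily depends on the spread of the coefficients [6, Lemma 3.1], while the covering bound does not. So the covering bound cannot be obtained by comparison with a dual solution that is built online and never revised. The proofs in [4, 6, 7] deal with this by restarting or lowering the dual variables. We leave the dual variables alone and truncate the coefficients, in the analysis only.

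### 1.1 Our Results

We assume positive costs and non-negative coefficients. Let $n$ be the number of covering variables, and let $d\le n$ be the largest number of them in one constraint. For every $B>0$ we prove the following.

- **Packing (Theorem 3.1).** The profit is at least $OPT/B$, and the $i$th capacity is exceeded by a factor of at most $2\ln(1+d\rho_i)/B$. This gives Theorem 3.1 of [6], whose proof yields the same expression with $n$ in place of $d$.
- **Covering (Theorem 4.1).** Every constraint is covered to extent $1/B$, at cost at most $(4\ln(4d)/B)\cdot OPT$. This gives Theorem 4.1 of [6], whose proof yields the factor $8\ln(2n)/B$.

The two companion theorems of [6], on $\{0,1\}$ coefficients and on box constraints, follow as Theorems 3.2 and 4.2. We do not revisit the lower bounds or the integral rounding results of [6].

All four theorems rest on Lemma 3.1. Its proof uses only the update rule and the inequality $1-1/t\le\ln t$. No result from the literature is needed.

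### 1.2 Related Work

Buchbinder and Naor [6], building on Alon et al. [1], use two schemes. The packing scheme is a continuous process that tracks the largest coefficient of each constraint. The covering scheme doubles an estimate of the optimum and restarts in each phase. Gupta and Nagarajan [7] improved the covering ratio to $O(\log d)$. They repeat small updates that have a multiplicative part and an additive part $1/d$, and they lower earlier dual variables along the way. Our reduction for box constraints is a version of theirs.

The simplest earlier proof of both theorems that we know is that of Buchbinder, Chen, Gupta, Nagarajan and Naor [4, Section 2], specialized to linear costs (see also [3]). It runs the update of [7] as a differential equation. Solving the equation gives a growth estimate over arbitrary subsets of rounds, and this yields the packing bound. For covering, a second process lowers a selected dual variable in each tight dual constraint. One must then show that this process keeps the dual feasible and cancels at most half of the dual gain.

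Our update is one backward Euler step of their equation, and our analysis has no second process. For packing alone, where their argument is already short, the saving is the removal of the continuous process. The larger saving is for covering, which becomes a one-display consequence of the inequality that proves the packing bound.

The closest precedent for that inequality is due to Anand, Ge, Kumar and Panigrahi [2]. For covering with $k$ predictions, they use a potential built from the terms $c_iz_i\ln(x_i+z_i/k)$, where $z$ is the benchmark solution. The idea of shifting the logarithm by a multiple of the benchmark appears there, as does a case distinction similar to our truncation. They restrict the potential to coordinates with $x_i\le z_i$, and they run a continuous process to half coverage and then double the solution. We need neither step, and our inequality also bounds the packing loads.

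Buchbinder, Gupta, Molinaro and Naor [5] analyze unweighted set cover with one discrete step per constraint, also using $1-1/t\le\ln t$. Kesselheim, Molinaro, Patton and Singla [8] give a short existence proof for fractional set cover from the minimax theorem and Doob's inequality. These two set cover arguments are stated for $\{0,1\}$ coefficients.

## 2. Preliminaries

Figure 1 shows the two programs. As in [6], the right-hand sides of the covering constraints, and hence the packing profits, are scaled to $1$.

| Primal (covering) | Dual (packing) |
|---|---|
| Minimize $\sum_{i=1}^n c_ix_i$ | Maximize $\sum_{j=1}^m y_j$ |
| $\sum_i a_{ij}x_i\ge 1$ for every $j$ | $\sum_j a_{ij}y_j\le c_i$ for every $i$ |
| $x\ge 0$ | $y\ge 0$ |

*Figure 1: The covering program and its dual.*

In both problems the numbers $c_i$ are given at the start, and round $j$ reveals $a_{1j},\dots,a_{nj}\ge0$. Write
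$$S_j=\{i: a_{ij}>0\},\qquad d_j=|S_j|,\qquad d=\max_j d_j .$$
As in [6], we assume throughout that every $c_i$ is positive and every $S_j$ is non-empty. (An empty $S_j$ makes the covering program infeasible and the packing program unbounded.)

Let $a_i(\max)$ and $a_i(\min)$ be the largest and smallest non-zero values among $a_{i1},\dots,a_{im}$, and let $\rho_i=a_i(\max)/a_i(\min)$. An index $i$ with no non-zero coefficient plays no role and is ignored.

We write $OPT$ for the offline optimum of the problem under discussion. Weak duality says that feasible solutions $x$ and $y$ satisfy $\sum_j y_j\le\sum_{i,j}a_{ij}x_iy_j\le\sum_i c_ix_i$.

## 3. The Online Fractional Packing Problem

The following scheme is used for both problems. Let $x_i(j)$ be the value of $x_i$ after round $j$, with $x_i(0)=0$. Round $j$ is as follows.

> (i) If $\sum_i a_{ij}x_i(j-1)\ge1$, set $y_j=0$ and leave $x$ unchanged.
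>
> (ii) Otherwise, leave the variables outside $S_j$ unchanged and set
> $$x_i(j)=\frac{c_i\,x_i(j-1)+y_j/d_j}{c_i-a_{ij}\,y_j}\qquad(i\in S_j),$$
> where $0<y_j<\min_{i\in S_j}c_i/a_{ij}$ is chosen so that $\sum_i a_{ij}x_i(j)=1$.

Such a $y_j$ exists and is unique. On the stated interval each fraction increases continuously from $x_i(j-1)$, and at least one of them tends to infinity. The scheme does not need to know $m$, $d$ or $\rho_i$, so the bounds below hold after every round.

**Theorem 3.1.** *For any $B>0$, the online packing solution $\hat y=2y/B$ has profit at least $OPT/B$, and for every $i$,*
$$\sum_j a_{ij}\hat y_j\;\le\;c_i\cdot\frac{2\ln(1+d\rho_i)}{B}.$$

Since $d\le n$, the last factor is $O\big((\log 2n+\log\rho_i)/B\big)$. The theorem follows from the next lemma, in which $x_i=x_i(m)$, $X=\sum_ic_ix_i$ and $Y=\sum_jy_j$.

**Lemma 3.1.** *The scheme has the following properties.*

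(i) *The variables never decrease, $x$ is a feasible cover, and $x_i\le 1/a_i(\min)$ for every $i$.*

(ii) $X=2Y$.

(iii) *For every $i$ and every real $z>0$,*
$$\sum_j y_j\min\{a_{ij}z,\,1\}\;\le\;c_i\,z\,\ln\Big(1+\frac{d\,x_i}{z}\Big).$$

*Proof.* Clearing the denominator in the update gives, in every round,
$$c_i\big(x_i(j)-x_i(j-1)\big)=y_j\Big(a_{ij}\,x_i(j)+\frac1{d_j}\Big)\qquad(i\in S_j).\tag{1}$$

*Proof of (i):* The variables never decrease, so each constraint stays satisfied after its round. The variable $x_i$ changes only in rounds where $a_{ij}>0$ and the new constraint becomes tight. In such a round $a_{ij}x_i(j)\le1$.

*Proof of (ii):* Sum (1) over $i\in S_j$. Either $y_j=0$ or the new constraint is tight, so round $j$ raises the cost by exactly $2y_j$.

*Proof of (iii):* For $i\in S_j$ we have
$$\min\{a_{ij}z,1\}\cdot\Big(x_i(j)+\frac zd\Big)\;\le\;a_{ij}z\cdot x_i(j)+1\cdot\frac zd\;\le\;z\Big(a_{ij}\,x_i(j)+\frac1{d_j}\Big).$$
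Multiplying by $y_j$, and using (1) and then $1-1/t\le\ln t$, we get
$$y_j\min\{a_{ij}z,1\}\;\le\;c_iz\,\frac{x_i(j)-x_i(j-1)}{x_i(j)+z/d}\;\le\;c_iz\,\ln\frac{x_i(j)+z/d}{x_i(j-1)+z/d}.$$
For $i\notin S_j$ all three expressions are zero. The sum over $j$ telescopes to the claim. □

*Proof of Theorem 3.1.* By (i), (ii) and weak duality, the profit is $2Y/B=X/B\ge OPT/B$. Now take $z=1/a_i(\max)$ in (iii). Every minimum equals $a_{ij}z$, so dividing by $z$ and using (i) gives
$$\sum_j a_{ij}y_j\;\le\;c_i\ln\big(1+d\,a_i(\max)\,x_i\big)\;\le\;c_i\ln(1+d\rho_i).\qquad□$$

**Theorem 3.2.** *Suppose that all $a_{ij}\in\{0,1\}$ and that a bound $\ell\ge d$ is known. Then $y/\ln(1+\ell)$ is a feasible packing, $x$ is a feasible cover, and each is $2\ln(1+\ell)$-competitive.*

*Proof.* Here $\rho_i=1$, so the packing claims are Theorem 3.1 with $B=2\ln(1+\ell)$. The cost of $x$ is $2\ln(1+\ell)$ times the profit of this feasible packing, and weak duality gives the covering claim. □

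**Discussion.** The process of [4] is $c_i\,\partial x_i/\partial y_j=a_{ij}x_i+1/d$. Equation (1) evaluates the right-hand side once, at the end of the round. This choice makes (ii) an identity. It also places the *new* value of $x_i$ in the denominator in the proof of (iii), so the comparison with the logarithm holds for a step of any length. With the old value, the comparison would point the other way.

## 4. The Online Fractional Covering Problem

We run the same scheme and output the primal variables.

**Theorem 4.1.** *For any $B>0$, the online solution $\hat x=x/B$ never decreases, satisfies $\sum_i a_{ij}\hat x_i\ge1/B$ for every $j$, and has cost at most*
$$\frac{4\ln(4d)}{B}\cdot OPT.$$

*Proof.* By Lemma 3.1(i), we only need to show that $X\le4\ln(4d)\cdot OPT$. Let $x^*$ be an optimal cover. For every $j$ we have $\sum_i\min\{a_{ij}x^*_i,1\}\ge1$, because either some term equals $1$ or no term is truncated. Also, for $t\ge0$,
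$$\ln(1+dt)\le\ln\big(4d\,(1+t/4)\big)\le\ln(4d)+t/4 .$$
Apply Lemma 3.1(iii) with $z=x^*_i$. Summing over the indices $i$ with $x^*_i>0$,
$$\frac X2=Y\;\le\;\sum_i\sum_j y_j\min\{a_{ij}x^*_i,1\}\;\le\;\sum_i c_ix^*_i\ln\Big(1+\frac{d\,x_i}{x^*_i}\Big)\;\le\;\ln(4d)\cdot OPT+\frac X4 .$$
Subtracting $X/4$ from both ends completes the proof. □

This is the weak duality computation with $a_{ij}$ replaced by $\min\{a_{ij},1/x_i^*\}$. The vector $y$ may be far from feasible for the original coefficients. But $x^*$ still covers the truncated constraints, and Lemma 3.1(iii) bounds the truncated loads without reference to $\rho_i$.

### 4.1 Box Constraints

Suppose now that the covering program also requires $x_i\le u_i$, where the bounds $u_i\ge 0$ are known in advance. Let $OPT$ be the optimum of this program.

**Theorem 4.2.** *For any $B>0$ there is a deterministic online algorithm that, on every feasible instance with box constraints, maintains a non-decreasing solution $\hat x$ with $\hat x_i\le u_i/B$ for every $i$, with $\sum_ia_{ij}\hat x_i\ge1/B$ for every $j$, and with cost at most $(4\ln(4d)/B)\cdot OPT$.*

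*Proof.* Run the scheme of Section 3 internally, and let $\bar x_i=\min\{x_i,u_i\}$. The output is $\hat x=\bar x/B$. When constraint $j$ arrives, repeat the following step for as long as $\bar x$ violates it.

> Let $F=\{i\in S_j:x_i\ge u_i\}$ and $r=1-\sum_{i\in F}a_{ij}u_i$. Give the scheme the constraint
> $$\sum_{i\in S_j\setminus F}\frac{a_{ij}}{r}\,x_i\ge1 .$$

Since $\bar x$ violates constraint $j$, we have $r>0$. An optimal solution $x^*$ of the program with box constraints satisfies
$$\sum_{i\in S_j\setminus F}a_{ij}x^*_i\;\ge\;1-\sum_{i\in F}a_{ij}x_i^*\;\ge\;r .$$
Hence $S_j\setminus F$ is non-empty, and $x^*$ satisfies every constraint given to the scheme.

After a step, either $F$ has grown, or $\bar x$ agrees with $x$ on $S_j\setminus F$ and so satisfies constraint $j$. The loop therefore ends after at most $d_j$ steps.

Each constraint given to the scheme has at most $d$ variables. Theorem 4.1, applied to that sequence of constraints, gives
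$$\sum_ic_i\bar x_i\;\le\;\sum_ic_ix_i\;\le\;4\ln(4d)\sum_ic_ix^*_i .\qquad□$$

## 5. Conclusions

The packing and covering theorems of [6] are two instances of Lemma 3.1(iii), applied to the same run of the same scheme. Choosing $z=1/a_i(\max)$ truncates nothing and gives the packing bound, with its dependence on $\rho_i$. Choosing $z=x_i^*$ truncates only what the optimal cover does not need, and gives the covering bound without that dependence. We have treated linear objectives only. It would be interesting to know whether the same truncation can replace the dual decreases used for convex objectives in [4].
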